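# The Resolution Limit of the Classifier-Lasso in Social Interactions Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close and how numerous latent clusters can be before the NPL and Classifier-Lasso (C-Lasso) procedure of Lin, Shi and Zheng (2026) stops recovering them. There are $G\asymp n$ groups of size $n$, the number $K$ of clusters is known, and the first step satisfies standard regularity conditions. For fixed $K\ge4$ and any bounded tuning parameter, we find the exact order of the separation that C-Lasso needs in the worst case. It is at least $n^{-1/(K-1)}$. We then let $K$ grow, with equal-sized clusters whose peer effects are quantiles of a density bounded above and below on $[0,L]$, $L<4$, and with a tuning parameter that is a power of $n$. Classification is exact below an explicit threshold $K=\kappa^*\log n$ and fails for a positive share of groups above it. When $\log n\ll K\le n^{1/2-\epsilon}$, the estimated cluster peer effects follow the arcsine law, whatever the true density. In all of these failing designs, single linkage applied to the first-step estimates makes no error.

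**Keywords:** Arcsine Law, Classification, C-Lasso, Lower Bound, Peer Effects

**JEL Classifications:** C23, C35, C38, C57.

## 1 Introduction

Peer effects can differ across schools, but a single school is often too small for a precise estimate. Latent structure models address this by pooling schools into a few unknown clusters. Lin, Shi and Zheng (2026), henceforth LSZ, develop this approach for binary choice with social interactions. They estimate each group by nested pseudo likelihood (NPL), classify the groups by the C-Lasso of Su, Shi and Phillips (2016), and re-estimate within clusters. Their cluster-level inference rests on their Theorem 2, which states that all groups are classified correctly with probability approaching one (w.p.a.1).

That theorem keeps the number of clusters and their coefficients fixed, and there appears to be much room to extend it. The first-step estimates are uniformly accurate to order $\sqrt{\log n/n}$. The data can therefore distinguish clusters whose distance is of larger order than this, and can accommodate nearly $\sqrt n$ clusters.

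We show that C-Lasso can do neither under its usual tuning, and we locate its limits.

First, for fixed $K\ge 4$ we find the worst-case separation needed, as a function of the tuning parameter $\rho$ (Theorem 1). With four clusters it is $n^{-1/4}$ for $\rho=O(n^{-1/2})$ and $n^{-1/3}$ for constant $\rho$. Matching the accuracy of the first step requires $\rho\ge n^{(K-2)/2-o(1)}$, whereas the usual theory sends $\rho$ to zero. When $\rho\to0$, the failure covers all local minimizers and all fixed points of the usual iterative algorithm, so better starting values cannot help.

Second, for nonnegative peer effects spread regularly over an interval, we find the largest admissible number of clusters. It is $\kappa^*\log n$ with an explicit constant (Theorem 2). Far above this threshold, the distribution of the estimated centers depends on the truth only through the endpoints of the interval. For equally spaced peer effects, at least 21% of the groups are then misclassified (Theorem 3).

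The second finding is tied to the economics of the model. The moderate social interactions condition confines a nonnegative peer effect to $[0,4)$. Along a line, the C-Lasso penalty is the absolute value of a monic polynomial of degree $K$. Such a polynomial can be exponentially small on a whole interval exactly when the interval is shorter than 4. The penalty can thus be made negligible at every peer effect in the interval without locating any cluster.

These results do not contradict LSZ, whose simulations and application have two clusters. For fixed coefficients, Theorem 1 confirms their classification result for every $\rho>0$.

### 1.1 Related literature

Su, Shi and Phillips (2016) introduced C-Lasso and proved classification consistency for a fixed number of fixed clusters. Su and Ju (2018) and Su, Wang and Jin (2019) extended the method to other panel models. For estimators of the K-means type (Bonhomme and Manresa, 2015), Dzemski and Okui (2021) study rates under misclassification, and Akgün and Okui (2025) develop inference without separation. Direct clustering of preliminary estimates, our benchmark, is a known strategy (Vogt and Linton, 2017; Wang and Su, 2021). We know of no earlier separation threshold, or threshold for the number of clusters, for C-Lasso.

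The closest statistical work is Paul, Terre and Fety (2007). They cluster scalar data by a product of squared distances, express the centers as roots of a polynomial, and note that these are biased. Their simulations tolerate less noise as the number of clusters rises, but they derive no threshold. A related mechanism is known in numerical analysis: blurring the atoms of a measure can draw several Gauss quadrature nodes to one outlying atom (Greenbaum, 1989; O'Leary, Strakoš and Tichý, 2007). We use two classical tools, the inclusion theorem for polynomial roots (Smith, 1970; Braess and Hadeler, 1973) and the potential theory behind the arcsine law for extremal polynomials (Stahl and Totik, 1992).

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 concludes. Appendices A and B contain the proofs.

## 2 Social Interactions Model

There are $G$ independent groups of $n$ individuals. Write $[n]=\{1,\dots,n\}$ and let $|\cdot|$ be the Euclidean norm. Covariates and networks are nonrandom. Outcomes follow
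$$Y_{ig}=1\{\overline P_{ig}\overline\beta_g+X_{ig}'\beta_g+\mu_g>\varepsilon_{ig}\},\qquad i\in[n],\ g\in[G],$$
with independent standard logistic errors. Here $\overline P_{ig}$ is the average equilibrium choice probability of the friends of $i$, and is zero if there are none.

Let $\theta_g=(\overline\beta_g,\beta_g')'\in\mathbb R^d$, with $d\ge1$ fixed, and let $\zeta_g=(\mu_g,\theta_g')'$. For $|\overline\beta|<4$ the equilibrium probabilities $P_{ig}(\zeta)$ are unique.

The groups are partitioned into $K\ge2$ clusters $C_1,\dots,C_K$ of sizes $G_k$. The true slope is $\theta_{g0}=a_k$ for $g\in C_k$, and the separation is $\Delta=\min_{j\ne k}|a_j-a_k|>0$. All of these may depend on $n$.

### 2.1 Classification by NPL and C-Lasso

Let $\Psi_g(\zeta;P)$ be the average negative logit log-likelihood of group $g$ with beliefs held at $P$. The first step finds an NPL fixed point (Aguirregabiria and Mira, 2007). That is, $\widehat\zeta_g=(\widehat\mu_g,\widehat\theta_g')'$ minimizes $\Psi_g(\cdot;\widehat P_g)$ over $\mathcal A\times\Theta$, and $\widehat P_g$ is the equilibrium at $\widehat\zeta_g$. Define
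$$q_g(\theta)=\min_{\mu\in\mathcal A}\Psi_g(\mu,\theta;\widehat P_g)-\Psi_g(\widehat\zeta_g;\widehat P_g).$$
Up to a constant, the second step of the adjusted algorithm of LSZ minimizes
$$V=\frac1G\sum_{g\in[G]}\big[q_g(\theta_g)+\rho\,p(\theta_g)\big],\qquad p(\theta)=\prod_{k\in[K]}|\theta-\vartheta_k|,\tag{1}$$
over slopes $\theta_g\in\Theta$ and centers $\vartheta_k\in\Theta$. The sequence $\rho=\rho_n>0$ is nonrandom.

Each group is assigned to the center nearest to its fitted slope $\widetilde\theta_g$, with ties going to the smallest index. Let $M_n$ be the share of misclassified groups, minimized over relabelings of the centers. The procedure is always given the true $K$.

### 2.2 Computed Solutions

Problem (1) is not convex. The algorithm of Su, Shi and Phillips (2016) cycles over $K$ convex problems and keeps a copy $\theta_g^k$ of each slope for each problem. We call $\{\theta_g^k,\vartheta_k\}$ a *fixed point* if, for every $k$, the pair $(\{\theta_g^k\}_g,\vartheta_k)$ minimizes
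$$\sum_g\big[q_g(\theta_g)+\rho\,u_{gk}|\theta_g-\vartheta|\big],\qquad u_{gk}=\prod_{j\ne k}|\theta_g^j-\vartheta_j|.\tag{2}$$
At a fixed point, $\widetilde\theta_g$ may be any convex combination of the copies. For a local or global minimizer of (1), we set $\theta_g^k=\widetilde\theta_g$ for all $k$.

## 3 Large Sample Theory

Put $\sigma=n^{-1/2}$ and $\eta=\sqrt{\log n/n}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between appearances. Let $Z_{ig}(\zeta)=(1,\overline P_{ig}(\zeta),X_{ig}')'$.

**Assumption 1.**

(i) The covariates are uniformly bounded, and $\mathcal A\times\Theta$ is compact and convex. All $\zeta_{g0}$ lie in a fixed compact subset of its interior on which $|\overline\beta|<4$.

(ii) The singular values of $J_g=n^{-1}\sum_iZ_{ig}(\zeta_{g0})\,\partial P_{ig}(\zeta_{g0})/\partial\zeta'$ are bounded away from zero, uniformly in $g$ and $n$.

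(iii) $\max_g|\widehat\zeta_g-\zeta_{g0}|=o_p(1)$.

(iv) $G/n$ has a finite positive limit, $G_k\ge cG/K$ for all $k$, and $K=O(n^{1/2-\epsilon})$ for some $\epsilon>0$.

Part (ii) is a uniform version of the invertibility condition of LSZ, and part (iii) is the conclusion of their Proposition 1(a).

The following design satisfies (ii) and (iii) for all coefficients allowed by (i). Split each group into equal cells $0,1,\dots,d$. Members of cell $j\in[d-1]$ have $X$ equal to the $j$th unit vector, and everyone else has $X=0$. Each member of cell $d$ names a different member of cell $0$ as a friend, and there are no other links. Fitting the cell means $\bar Y_j$ exactly gives the NPL fixed point
$$\widehat\mu=\operatorname{logit}\bar Y_0,\qquad\widehat\beta_j=\operatorname{logit}\bar Y_j-\widehat\mu,\qquad\widehat{\overline\beta}=(\operatorname{logit}\bar Y_d-\widehat\mu)/\bar Y_0 .$$
Hoeffding's inequality gives (iii). After reordering, $J_g$ is a product of two bounded triangular matrices with diagonals bounded away from zero, which gives (ii).

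### 3.1 First-step NPL Estimator

**Proposition 1.** *Under Assumption 1 there are events $\Omega_n$, with $\Pr(\Omega_n)\to1$, on which the following hold.*

*(a) Each $q_g$ is convex, and $c|\theta-\widehat\theta_g|^2\le q_g(\theta)\le C|\theta-\widehat\theta_g|^2$ on $\Theta$.*

*(b) $\max_g|\widehat\theta_g-\theta_{g0}|\le C\eta$, and $G_k^{-1}\sum_{g\in C_k}|\widehat\theta_g-a_k|^2\le C\sigma^2$ for all $k$.*

*(c) For each integer $m\ge1$ there are constants $\pi_m\in(0,1]$ and $n_m$ with this property. For $n\ge n_m$, every $k$ and every unit vector $v$, at least $\pi_mG_k$ groups in $C_k$ have $v'(\widehat\theta_g-a_k)/\sigma\in[m,m+1]$.*

Our theorems use the logit model only through this proposition. They therefore extend to other panel models with the same three properties.

Part (b) supplies the benchmark. If $\Delta/\eta\to\infty$, then w.p.a.1 every distance between first-step estimates within a cluster is smaller than every distance across clusters. Single linkage then recovers the partition exactly. Every design below satisfies $\Delta/\eta\to\infty$, so the errors we find are created by the C-Lasso step.

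### 3.2 Minimal Separation

For $K\ge3$ define
$$R_n=\min\big\{1,(\sigma/\rho)^{1/(K-1)}\big\},\qquad\Delta_n^*=\big(\sigma R_n^{K-3}\big)^{1/(K-2)} .$$
For $K=2$ put $\Delta_n^*=\sigma$.

**Theorem 1.** *Let Assumption 1 hold with $K$ fixed.*

*(a) If $\Delta/(\eta+\Delta_n^*)\to\infty$, then w.p.a.1 every global minimizer of (1) has $M_n=0$.*

*(b) Let $K\ge4$ and $\rho\le n^{(K-2)/2-\epsilon}$ for some $\epsilon>0$. Suppose that the covariate slopes are common to all clusters and that the peer effects are*
$$0,\ \Delta,\ 2\Delta,\ \dots,\ (K-2)\Delta,\ \ c_0R_n,$$
*where $c_0>0$ is a sufficiently small constant, $\Delta/\eta\to\infty$ and $\Delta/\Delta_n^*\to0$. Then there is $c>0$ such that w.p.a.1 every global minimizer of (1) has $M_n\ge c$. If $\rho\to0$, the same holds for every local minimizer of (1) and every fixed point of (2).*

In part (b), $\Delta_n^*/\eta$ grows at least as a power of $n$. The range of failing separations is therefore nonempty, and the two parts match with no logarithmic gap. Table 1 lists some cases.

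**Table 1: Order of $\Delta_n^*$**

| $\rho$ | general $K\ge4$ | $K=4$ | $K=6$ |
|---|---|---|---|
| $O(n^{-1/2})$ | $n^{-1/(2K-4)}$ | $n^{-1/4}$ | $n^{-1/8}$ |
| $n^{-1/3}$ | $n^{-(2K-3)/[3(K-1)(K-2)]}$ | $n^{-5/18}$ | $n^{-3/20}$ |
| constant | $n^{-1/(K-1)}$ | $n^{-1/3}$ | $n^{-1/5}$ |
| $n^{(K-2)/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

The failure comes from the weights
$$w_k=\prod_{j\ne k}|a_k-a_j|.$$
With the centers at their true values, a typical group in cluster $k$ contributes about $\min\{\sigma^2,\rho\sigma w_k\}$ to the criterion. The weight is large for an outlying cluster and very small for a cluster with several close neighbors. It can then pay to leave a crowded cluster without a center, and to use that center to fit noise in the outlying one.

Part (a) also provides a remedy. If $K\le3$, or if $\rho\ge n^{(K-2)/2}$, the global minimizer classifies exactly whenever $\Delta/\eta\to\infty$.

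### 3.3 Maximal Number of Clusters

We now let $K$ grow, with peer effects whose consecutive gaps are all of the same order.

**Assumption 2.** $K\to\infty$ and $\max_k|KG_k/G-1|\to0$. The covariate slopes are fixed and common to all clusters. The peer effect $b_k$ of cluster $k$ is the $k/K$ quantile of a distribution $\nu$ on $[0,L]$, $0<L<4$, whose density is bounded and bounded away from zero.

Define the logarithmic potential and its extreme values,
$$U(x)=\int\log|x-t|\,\nu(dt),\qquad U_-=\min_{[0,L]}U,\qquad U_+=\max_{[0,L]}U .$$
The function $U$ is continuous, and Lemma A.6 shows that $U_-<\log(L/4)<U_+$. In particular, $L<4$ forces $U_-<0$ for every $\nu$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $\rho=n^{-r+o(1)}$ for some $r\in\mathbb R$ and that $K/\log n\to\kappa\in[0,\infty]$. Put*
$$\kappa^*=\max\left\{\frac1{2(U_+-U_-)},\ \frac{1-r}{|U_-|}\right\}.$$

*(a) If $\kappa<\kappa^*$, then w.p.a.1 every global minimizer of (1) has $M_n=0$.*

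*(b) If $\kappa>\kappa^*$, there is $c>0$ such that w.p.a.1 every global minimizer of (1) has $M_n\ge c$.*

Since $r$ may be negative, even a polynomially growing $\rho$ changes only the constant. For equally spaced peer effects, $U_+=\log(L/e)$ and $U_-=\log(L/(2e))$, so
$$\kappa^*=\max\left\{\frac1{2\log2},\ \frac{1-r}{\log(2e/L)}\right\}.$$
Take $L=1.5$, the range of peer effects in the simulations of LSZ, and $\rho=n^{-1/3}$. The threshold is then $K=\frac12\log_2n$. To leading order, each additional cluster requires groups four times as large.

The restriction on the range matters. If peer effects of both signs span an interval longer than 4, then $U_-$ need not be negative, and we claim no failure in that case.

### 3.4 Limit of the Estimated Centers

Let $\omega$ be the arcsine law on $[0,L]$, with density $1/\big(\pi\sqrt{x(L-x)}\big)$. Let $d_{TV}(\nu,\omega)=\sup_B|\nu(B)-\omega(B)|$.

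**Theorem 3.** *Let Assumptions 1 and 2 hold, with $K/\log n\to\infty$ and $0<\rho\le n^C$. Then, uniformly over global minimizers of (1):*

*(a) the empirical distribution of the peer effect coordinates of $\vartheta_1,\dots,\vartheta_K$ converges weakly to $\omega$, in probability;*

*(b) $M_n\ge d_{TV}(\nu,\omega)-o_p(1)$.*

The estimated peer effects pile up near the two extremes, even if most true peer effects lie in the middle. For uniform $\nu$, the bound in (b) equals
$$\sqrt{1-4/\pi^2}-\tfrac2\pi\arccos\tfrac2\pi=0.2105\ldots$$
It can be made arbitrarily close to one by concentrating $\nu$.

## 4 Conclusion

We have found two sharp limits on classification by NPL and C-Lasso. With four or more clusters and a bounded tuning parameter, the worst-case separation exceeds the first-step error by a power of $n$. With regularly spread nonnegative peer effects and polynomial tuning, only logarithmically many clusters can be recovered. Both limits come from the multiplicative penalty, and clustering the first-step estimates directly avoids them. We have not studied procedures that fit too many centers and merge them afterwards.

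# Appendices

Appendix A proves the main results, and Appendix B proves the lemmas stated along the way.

After Appendix A.1, we argue along an arbitrary sequence of sample points in $\Omega_n$ and an arbitrary choice of solutions. The arguments are then deterministic, and we pass to subsequences freely. When the covariate slopes are common, we translate them to zero. The $a_k$ then lie on the line spanned by the first unit vector $e_1$, which we call the *axis*.

## A Proofs of Main Results

### A.1 Proof of Proposition 1

Near the true parameters, the Jacobian of the best response map with respect to beliefs has sup-norm at most $|\overline\beta|/4\le1-c$. Implicit differentiation therefore bounds the first two derivatives of $P_{ig}(\zeta)$, uniformly in $i$, $g$ and $n$.

By Assumption 1(iii), w.p.a.1 every $\widehat\zeta_g$ is interior, and so solves
$$S_g(\zeta)=\frac1n\sum_iZ_{ig}(\zeta)\big(Y_{ig}-P_{ig}(\zeta)\big)=0 .$$
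By Hoeffding's inequality and a union bound, w.p.a.1 both $S_g(\zeta_{g0})$ and $\partial S_g(\zeta_{g0})/\partial\zeta'+J_g$ have norm at most $C\eta$ for all $g$. The second derivatives of $S_g$ are bounded. A Taylor expansion and Assumption 1(ii)–(iii) give, uniformly in $g$,
$$|\widehat\zeta_g-\zeta_{g0}|\le C\eta,\qquad\widehat\zeta_g-\zeta_{g0}=J_g^{-1}S_g(\zeta_{g0})+O(\eta^2).\tag{A.1}$$

For a unit vector $v$, we have $c\le|v'J_g|^2\le Cn^{-1}\sum_i(v'Z_{ig})^2$. The Gram matrix of the $Z_{ig}$ is thus uniformly positive definite at $\zeta_{g0}$, and by (A.1) also at $\widehat\zeta_g$. Hence the Hessian of $\Psi_g(\cdot;\widehat P_g)$ has eigenvalues in $[c,C]$ on $\mathcal A\times\Theta$, and its gradient vanishes at $\widehat\zeta_g$. Minimizing over $\mu$ gives (a).

Let $\xi_g$ be the slope block of $\sqrt nJ_g^{-1}S_g(\zeta_{g0})$. These vectors are independent across groups. Each is a normalized sum of independent, bounded, centered terms, with covariance eigenvalues in $[c,C]$ and bounded fourth moments. By Chebyshev's inequality, all cluster averages of $|\xi_g|^2$ are at most $C$, except with probability $O(K^2/G)=o(1)$. Together with (A.1), this gives (b).

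Fix $m$. The Lindeberg theorem, applied along subsequences, gives $\Pr\big(|\xi_g-(m+\frac12)v|<\frac18\big)\ge2\pi_m>0$ for large $n$, uniformly in $g$ and in unit vectors $v$. Apply Hoeffding's inequality in every cluster, for every $v$ in a finite $1/(8m+8)$-net of the unit sphere. Since $\eta^2=o(\sigma)$, statement (c) holds w.p.a.1 for this $m$. A diagonal choice of the $n_m$ gives one sequence of events for all $m$. ∎

### A.2 Proof of Theorem 1

For given centers, let $\varphi_g=\min_{\theta\in\Theta}[q_g(\theta)+\rho p(\theta)]$.

**Lemma A.1.** *At a global minimizer, each cluster contains a group with $\varphi_g\le CKV$. Moreover, all groups satisfy $\varphi_g+|\widetilde\theta_g-\theta_{g0}|^2\le C(K\sigma^2+\eta^2)$.*

**Lemma A.2.** *The following hold at every local minimizer of (1) and every fixed point of (2).*

*(a) $\vartheta_k$ minimizes $\sum_gu_{gk}|\theta_g^k-\vartheta|$ over $\vartheta\in\mathbb R^d$. If some $u_{gk}>0$, then $\vartheta_k$ lies in the convex hull of $\{\theta_g^k\}_g$.*

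*(b) $|\theta_g^k-\widehat\theta_g|\le C\rho\sum_ju_{gj}$.*

*(c) If $|\theta_g^k-\theta_{g0}|<\Delta/2$ for all $g$ and $k$, then all centers lie in the convex hull of the copies.*

*(d) If the points $\theta_g^k$ within distance $s$ of a point $a$ carry more than two thirds of the total weight $\sum_gu_{gk}$, then $|\vartheta_k-a|\le4s$.*

**Lemma A.3.** *Let $y_1,\dots,y_m\in\mathbb R^d$ be distinct, let $z_1,\dots,z_m\in\mathbb R^d$, and put*
$$W=\max_k\frac{\prod_j|y_k-z_j|}{\prod_{j\ne k}|y_k-y_j|}.$$
*The $z_k$ can be relabeled so that $\max_k|z_k-y_k|\le C(m,d)W$. For $d=1$ one can take $C(m,1)=2m^2$.*

Call cluster $k$ *regular* if fewer than $\pi_1G_k$ of its groups are assigned to a label other than $k$, and $|\widetilde\theta_g-\widehat\theta_g|\le\sigma/2$ for all $g\in C_k$.

**Lemma A.4.** *Suppose that three regular clusters have true slopes on the axis within distance $\ell$ of one another, and centers within distance $y$ of the axis. Then each of them satisfies $|\vartheta_k-a_k|\le4\ell(1+2y/\sigma)$.*

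**Proof of part (a).** Let $\delta_l=\min_{j\ne l}|a_l-a_j|$ and $\tau_l=\min\{\sigma^2,\rho\sigma w_l\}$.

*Step 1: a bound on the weights.* We show that
$$\max_{k,l}\frac{\tau_l}{\rho\,\delta_lw_k}\to0.\tag{A.2}$$
For $k=l$ the ratio is at most $\sigma/\Delta$. For $k\ne l$, put $t=|a_k-a_l|$. Then
$$\frac{w_l}{\delta_lw_k}\le\frac2t\Big(\frac{2t}\Delta\Big)^{K-2},\qquad\delta_lw_k\ge\tfrac12t^2\Delta^{K-2}.$$
To see this, note that each factor of $w_l/w_k=\prod_{j\ne k,l}|a_l-a_j|/|a_k-a_j|$ is at most $2t/\Delta$. This gives the first bound when $\delta_l\ge t/2$, and the second is then immediate. When $\delta_l<t/2$, the nearest neighbor $a_j$ of $a_l$ has $j\ne k$ and $|a_k-a_j|\ge t/2$. Its factor is at most $2\delta_l/t$, and $w_k\ge t(t/2)\Delta^{K-3}$. Both bounds follow again.

The ratio in (A.2) is therefore at most $C\sigma\Delta^{2-K}\min\{\sigma/(\rho t^2),\,t^{K-3}\}$. For $K=2$ this is at most $C\sigma/\Delta$. For $K\ge3$ the minimum is at most $CR_n^{K-3}$, because $t\le C$. The ratio is then at most $C(\Delta_n^*/\Delta)^{K-2}$, which proves (A.2).

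*Step 2: a competing set of centers.* Put $D_k=\min_j|a_k-\vartheta_j|$. We claim that $\max_kD_k=O(\sigma)$. If not, then along a subsequence there is a nonempty set $\mathcal N$ with $D_k/\sigma\to\infty$ for $k\in\mathcal N$ and $D_k=O(\sigma)$ otherwise.

For $k\notin\mathcal N$, give the label $k$ to the center nearest to $a_k$. These centers are distinct, since $\Delta/\sigma\to\infty$. Apply Lemma A.3 to $\{a_k\}_{k\in\mathcal N}$ and the remaining centers, and let $k^*$ attain the maximum $W$. Then
$$|\vartheta_k-a_k|\le CW\ \ (k\in\mathcal N),\qquad W/\sigma\to\infty,\qquad p(a_{k^*})=(1+o(1))Ww_{k^*}.$$

Define new centers by moving $\vartheta_k$ to $a_k$ for every $k\in\mathcal N$. Let $\Phi_l$ and $\Phi_l^\circ$ be the values of $G^{-1}\sum_{g\in C_l}\varphi_g$ before and after the move. Choosing each slope to be the new $l$th center, or else to be $\widehat\theta_g$, Proposition 1 gives
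$$\Phi_l^\circ\le C\tau_l.\tag{A.3}$$

For $l\in\mathcal N$, at least half of the groups in $C_l$ have $|\widehat\theta_g-a_l|\le D_l/4$. For such a group, $|\theta-a_l|\ge D_l/2$ implies $q_g(\theta)\ge cD_l^2$, and $|\theta-a_l|<D_l/2$ implies $p(\theta)\ge2^{-K}p(a_l)$. Hence
$$\Phi_l\ge c\min\{D_l^2,\rho p(a_l)\}\quad(l\in\mathcal N).\tag{A.4}$$

*Step 3: the cost of the move.* We show that, for every $l$,
$$\Phi_l^\circ-\Phi_l\le C\tau_l\min\{1,W/\delta_l\}.\tag{A.5}$$
If $W/\delta_l$ exceeds a small constant, this follows from (A.3). Otherwise no center moves by more than $\delta_l/4$, and there are two cases.

If $l\in\mathcal N$, then $p(a_l)\ge cD_lw_l$. By (A.4), $\Phi_l/\tau_l\to\infty$, so the left side of (A.5) is negative.

If $l\notin\mathcal N$, Lemma A.1 places each $\widetilde\theta_g$, $g\in C_l$, within $C\eta=o(\delta_l)$ of $a_l$. It is thus at distance at least $\delta_l/2$ from each center that moves. The move multiplies $p(\widetilde\theta_g)$ by at most $1+CW/\delta_l$. Hence $\Phi_l^\circ\le(1+CW/\delta_l)\Phi_l$, which gives $\Phi_l^\circ-\Phi_l\le C(W/\delta_l)\Phi_l^\circ$. Now use (A.3).

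*Step 4: conclusion.* By (A.4), $\Phi_{k^*}\ge c\min\{D_{k^*}^2,\rho Ww_{k^*}\}>0$. The right side of (A.5) is $O(\sigma^2)$, and by (A.2) it is also $o(\rho Ww_{k^*})$. It is therefore $o(\Phi_{k^*})$. By (A.3) and $W/\sigma\to\infty$, we also have $\Phi_{k^*}^\circ=o(\Phi_{k^*})$.

The move thus changes the criterion by at most $-(1-o(1))\Phi_{k^*}<0$, which contradicts minimality. So each $a_k$ has its own center within $O(\sigma)$. Lemma A.1 and $\eta=o(\Delta)$ now give $M_n=0$. ∎

**Proof of part (b).** Write $R=c_0R_n$. The bound on $\rho$ makes $R/\sigma$ at least a positive power of $n$. Since $\Delta_n^*/R_n=(\sigma/R_n)^{1/(K-2)}$, we have
$$\rho R^{K-1}\le c_0^{K-1}\sigma,\qquad\Delta\sqrt{\log n}=o(R),\qquad\Delta^{K-2}=o(\sigma R^{K-3}).\tag{A.6}$$
Suppose that $M_n<\pi_1\min_kG_k/G$ along a subsequence, and label the centers optimally. Every cluster then has a correctly classified group. We derive a contradiction.

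*Step 1: all clusters are regular.* Let $E=\max_{g,k}|\theta_g^k-\widehat\theta_g|$. At least one center lies in the convex hull of the copies. Indeed, either Lemma A.2(a) applies to $\vartheta_1$, or some $u_{g1}=0$ and a center equals a copy. Every center is the nearest one to some $\widetilde\theta_g$, so all centers lie within $C(R+E)$ of the origin. Lemma A.2(b) gives
$$E\le C\rho(R+E)^{K-1},$$
where $C$ does not depend on $c_0$.

Next, $E\le R$ for large $n$. For global minimizers this follows from Lemma A.1. If $\rho\to0$, it follows because $E>R$ would imply $1\le C\rho E^{K-2}\to0$. Thus $E\le C\rho R^{K-1}\le\sigma/2$ when $c_0$ is small. All clusters are regular, and by Lemma A.2(c) all centers lie within $C\eta$ of the axis.

*Step 2: a first location of the centers.* Let $D=\max_{k<K}|\vartheta_k|$. Since $K-1\ge3$, Lemma A.4 gives $D\le C\Delta\sqrt{\log n}=o(R)$. Hence $u_{gK}=(1+o(1))R^{K-1}$ on $C_K$, and $u_{gK}=o(R^{K-1})$ elsewhere. By Lemma A.2(d), $s:=|\vartheta_K-a_K|\le C\eta$.

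For $g\in C_K$, put $r_g=|\theta_g^K-\vartheta_K|$. Apply Proposition 1(c) with $m=1$ and with $v$ pointing from $\vartheta_K$ to $a_K$ (any $v$ if $s=0$). At least $\pi_1G_K$ groups have $r_g\ge s+\sigma/2$, so
$$G_K^{-1}\sum_{g\in C_K}r_g\ge c(s+\sigma).\tag{A.7}$$

*Step 3: $D=O(\Delta)$.* Suppose instead that $D/\Delta\to\infty$ along a subsequence. For $k<K$, the center $\vartheta_k$ is the nearest one to a point of norm $O(\Delta)$. Hence $|\vartheta_k|=(1+o(1))D$ for all $k<K$, and $\vartheta_k$ differs from every copy.

The first-order condition in Lemma A.2(a) now expresses $\vartheta_k$ as the mean of the $\theta_g^k$ with weights $u_{gk}/|\theta_g^k-\vartheta_k|$. These weights are $(1+o(1))RD^{K-3}$ off $C_K$, and $(1+o(1))R^{K-3}r_g$ on $C_K$.

The distance from $\theta_g^k$ to the axis is at most $z_g=|\widehat\theta_g-\theta_{g0}|+\sigma$. Off $C_K$, the weighted mean of $z_g$ is $O(\sigma)$ by Proposition 1(b). On $C_K$ we have $r_g\le s+z_g$, so $G_K^{-1}\sum_{C_K}r_gz_g\le C\sigma(s+\sigma)$. By (A.7), the weighted mean is $O(\sigma)$ there too. Thus each $\vartheta_k$, $k<K$, lies within $C\sigma$ of the axis. Lemma A.4 gives $D\le C\Delta$, a contradiction.

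*Step 4: the outlying cluster attracts a second center.* By (A.7), Step 3 and (A.6),
$$\sum_{g\in C_K}u_{g1}\ge cG\sigma R^{K-2},\qquad\sum_{g\notin C_K}u_{g1}\le CG\Delta^{K-2}R=o(G\sigma R^{K-2}).$$
Lemma A.2(d) gives $|\vartheta_1-a_K|\le C\eta$. This contradicts $|\vartheta_1|\le D=o(R)$. ∎

### A.3 Proof of Theorem 2

Under Assumption 2, consecutive gaps between the $b_k$ lie in $[c/K,C/K]$. Let $h$ be half of the smallest gap. Let $x_j$ and $t_g$ be the first coordinates of $\vartheta_j$ and $\widetilde\theta_g$. Define
$$m_k=\#\{j:|x_j-b_k|<h\},\qquad T_k=\frac1K\sum_j\log\max\{|b_k-x_j|,h\}.$$
For a probability measure $\lambda$ on $[0,L]$, let $U_\lambda$ be its logarithmic potential, and put
$$U_{\lambda,\epsilon}(x)=\int\log\max\{|x-t|,\epsilon\}\,\lambda(dt).$$
Since $\nu$ has a bounded density, $0\le U_{\nu,\epsilon}-U\le C\epsilon$.

**Lemma A.5.** *Let Assumptions 1 and 2 hold.*

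*(a) $\max_k|K^{-1}\log w_k-U(b_k)|\to0$.*

*Now take global minimizers whose centers and fitted slopes all lie within $o(1)$ of the segment $[0,L]e_1$. Suppose that the empirical distribution of the $x_j$ converges weakly to $\lambda$.*

*(b) If $\lambda=\nu$, then $p(\widetilde\theta_g)$ and all $u_{gk}$ are at most $\exp\{K(U(t_g)+o(1))\}$, uniformly in $g$ and $k$.*

*(c) For every $\epsilon\in(0,1)$, $K^{-1}\sum_k|T_k-U_{\lambda,\epsilon}(b_k)|\le C\epsilon+o(1)$.*

*(d) Fix $m$. If $m_k\le m$ and $|\widetilde\theta_g-\widehat\theta_g|\le\sigma/4$ on $C_k$, then at least $cG_k$ groups in $C_k$ have $p(\widetilde\theta_g)\ge\sigma^m\exp\{K(T_k-o(1))\}$. Here $c$ and the $o(1)$ term may depend on $m$, but not on $k$.*

**Lemma A.6.** *If $U_\lambda\le\log(L/4)$ almost everywhere on $[0,L]$, then $\lambda=\omega$. Under Assumption 2, $U_-<\log(L/4)<U_+$.*

**Proof of part (a).** Here $K=O(\log n)$. Put the centers at their true values, and take the slopes to be $\theta_{g0}$ or else $\widehat\theta_g$. Since $(1+CK\eta)^K\to1$, the minimum of (1) satisfies
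$$V\le C\min\{\sigma^2,\rho\sigma\max_kw_k\}.$$
By Lemma A.1, each cluster has a fitted slope $z_k$ with $|z_k-a_k|\le C\eta$ and $p(z_k)\le CKV/\rho$. Lemma A.5(a) gives
$$\max_k\frac{p(z_k)}{w_k}\le n^{\min\{r-1+\kappa|U_-|,\ -1/2+\kappa(U_+-U_-)\}+o(1)}\le n^{-c},$$
where the last step uses $\kappa<\kappa^*$.

Let $y_k$ be the first coordinate of $z_k$. Then $\prod_j|y_k-x_j|\le p(z_k)$ and $\prod_{j\ne k}|y_k-y_j|\ge w_k/2$. Lemma A.3 with $d=1$ gives a labeling with $|x_k-y_k|\le4K^2n^{-c}$. It follows that
$$\prod_{j\ne k}|z_k-\vartheta_j|\ge\prod_{j\ne k}|y_k-x_j|\ge w_k/4,$$
and therefore $|z_k-\vartheta_k|\le4n^{-c}$. All centers and all fitted slopes are thus within $o(1/K)$ of their true values. Hence $M_n=0$. ∎

**Proof of part (b).** The case $\kappa=\infty$ follows from Theorem 3(b), because $\nu\ne\omega$. Let $\kappa^*<\kappa<\infty$, and suppose that $M_n\to0$ along a subsequence, with optimal labels. By Lemmas A.1 and A.2(c), we have $\varphi_g\le C\eta^2$ and $|\widetilde\theta_g-\theta_{g0}|\le C\eta$ for all $g$, and all centers lie within $C\eta$ of the segment.

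*Step 1: the empirical distribution of the $x_j$ converges to $\nu$.* Discard the $o(K)$ clusters with at least $\pi_1G_k$ misclassified groups. Call a remaining cluster *remote* if $|\vartheta_k-a_k|\ge1/K$.

A remote cluster has a group whose nearest center is $\vartheta_k$. All of its fitted slopes are therefore at distance at least $1/(2K)$ from all centers. Lemma A.2(b) gives
$$|\widetilde\theta_g-\widehat\theta_g|\le CK^2\rho\,p(\widetilde\theta_g)\le CK^2\eta^2\le\sigma/2,$$
so remote clusters are regular.

Divide $[K]$ into blocks of $\lfloor K^{1/4}\rfloor$ consecutive indices, with the last block possibly shorter. If a block has at least three remote clusters, Lemma A.4 gives $|\vartheta_k-a_k|\le CK^{-3/4}\sqrt{\log n}\to0$ for each of them. The other blocks contain $o(K)$ remote clusters in total. So $|\vartheta_k-a_k|\to0$ uniformly outside a set of $o(K)$ indices, which proves the claim.

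*Step 2: a lower bound on the total penalty.* The inequality $\kappa>\kappa^*$ is equivalent to
$$\kappa U_-+\tfrac12<\min\{\kappa U_+,\ r-\tfrac12\}.$$
By continuity of $U$, there are $\gamma>0$ and nondegenerate closed intervals $I_0,I_1\subset(0,L)$ such that
$$\kappa U\le\kappa U_-+\gamma\ \text{ on }I_0,\qquad\kappa U_-+\tfrac12+4\gamma\le\kappa U\le r-\tfrac12-\gamma\ \text{ on }I_1 .$$
For clusters with $b_k\in I_1$, Lemmas A.2(b) and A.5(b) give $|\widetilde\theta_g-\widehat\theta_g|\le n^{-1/2-\gamma+o(1)}\le\sigma/4$.

There are $K(\nu(I_1)+o(1))$ such clusters. By Step 1, the sum of their $m_k$ is also at most $K(\nu(I_1)+o(1))$. At least a third of them therefore have $m_k\le1$. Lemma A.5(c) implies $K^{-1}\sum_k|T_k-U(b_k)|\to0$, so one of these has $T_k\ge U(b_k)-o(1)$. Applying Lemma A.5(d) to it with $m=1$ gives
$$\sum_gp(\widetilde\theta_g)\ge Gn^{\kappa U_-+3\gamma}.$$
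When $t_g\in I_0$, Lemma A.5(b) bounds $p(\widetilde\theta_g)$ and all $u_{gk}$ by $n^{\kappa U_-+2\gamma}$. Hence
$$\sum_{g:\,t_g\notin I_0}p(\widetilde\theta_g)\ge\tfrac12Gn^{\kappa U_-+3\gamma}.\tag{A.8}$$

*Step 3: a descent direction.* Fix $s_1<s_2$ in the interior of $I_0$. By Step 1, there are centers converging to $s_1e_1$ and to $s_2e_1$. Move the first by $-\tau e_1$ and the second by $\tau e_1$, keeping all slopes fixed. This is feasible for small $\tau>0$.

If $t_g\notin I_0$, the derivative of $\log p(\widetilde\theta_g)$ at $\tau=0$ is, uniformly in $g$,
$$\frac1{t_g-s_1}-\frac1{t_g-s_2}+o(1)=-\frac{s_2-s_1}{(t_g-s_1)(t_g-s_2)}+o(1)\le-c.$$
If $t_g\in I_0$, the right derivative of $p(\widetilde\theta_g)$ is at most $2\max_ku_{gk}\le2n^{\kappa U_-+2\gamma}$. By (A.8), the right derivative of $V$ is negative for large $n$. This contradicts minimality. ∎

### A.4 Proof of Theorem 3

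**Part (a).** The monic Chebyshev polynomial of degree $K$ for $[0,L]$ is
$$Q(z)=(L/4)^K(\xi^K+\xi^{-K}),\qquad z=L/2+(L/4)(\xi+\xi^{-1}).$$
If $z$ is within $o(1)$ of $[0,L]$, then $|\xi|\to1$, and so $|Q(z)|\le(L/4+o(1))^K$.

Place trial centers on the axis at the zeros of $Q$, and take $\theta_g=\widehat\theta_g$. The penalty product of group $g$ is then $|Q(z)|$, where $\operatorname{Re}z$ is the first coordinate of $\widehat\theta_g$ and $\operatorname{Im}z$ is its distance to the axis. Hence the minimum of (1) satisfies $V\le\rho(L/4+o(1))^K$.

Each summand of (1) is at most $GV$. Since $\log n=o(K)$, $L<4$ and $\rho\le n^C$,
$$\max_gp(\widetilde\theta_g)\le(L/4+o(1))^K,\qquad\max_g|\widetilde\theta_g-\widehat\theta_g|=o(\sigma).\tag{A.9}$$
Because $K\eta\to0$, Lemma A.2(c) places all centers within $C\eta$ of the segment.

Let $\lambda$ be a subsequential limit of the empirical distribution of the $x_j$, and fix $m$. At most $K/m$ clusters have $m_k>m$. For all other clusters, (A.9), Lemma A.5(d) and $\sigma^m=e^{-o(K)}$ give $T_k\le\log(L/4)+o(1)$. Also $T_k\le C$ for every $k$. Lemma A.5(c) therefore gives, in the limit,
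$$\int\big(U_{\lambda,\epsilon}-\log(L/4)\big)_+\,d\nu\le C\epsilon+C/m .$$
Use $U_\lambda\le U_{\lambda,\epsilon}$, and let $m\to\infty$ and $\epsilon\to0$. Then $U_\lambda\le\log(L/4)$ almost everywhere, and Lemma A.6 gives $\lambda=\omega$.

**Part (b).** The law $\omega$ has full support, so every fitted slope is within $o(1)$ of its nearest center, uniformly in $g$. Under any labeling, a cluster with a correctly classified group must therefore have $|x_k-b_k|=o(1)$.

Partition $[0,L]$ into finitely many intervals $B$. At most $K(\min\{\nu(B),\omega(B)\}+o(1))$ such clusters have $b_k\in B$. The clusters have asymptotically equal sizes, so
$$\limsup\,(1-M_n)\le\sum_B\min\{\nu(B),\omega(B)\}.$$
Along dyadic refinements, the right side converges to $1-d_{TV}(\nu,\omega)$. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma A.1

At a global minimizer, $V=G^{-1}\sum_g\varphi_g$. Since $G_k\ge cG/K$, each cluster has a group $g'$ with $\varphi_{g'}\le CKV$. Evaluating (1) at the true values gives $V\le C\sigma^2$. For $g$ in the same cluster as $g'$, Proposition 1 gives
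$$c|\widetilde\theta_g-\widehat\theta_g|^2\le\varphi_g\le q_g(\widetilde\theta_{g'})+\rho p(\widetilde\theta_{g'})\le C\big(\varphi_{g'}+|\widehat\theta_g-\widehat\theta_{g'}|^2\big)\le C(K\sigma^2+\eta^2).$$
Combine this with $|\widehat\theta_g-\theta_{g0}|\le C\eta$. ∎

### B.2 Proof of Lemma A.2

(a) The function is convex in $\vartheta$, so a local minimizer over $\Theta$ is a global one. Projecting a point outside the convex hull onto the hull strictly reduces its distance to every $\theta_g^k$. The hull is contained in $\Theta$, and both claims follow.

(b) Move $\theta_g^k$ toward $\widehat\theta_g$ by a fraction $\tau$ of their distance $s$. By convexity and Proposition 1(a), $q_g$ falls by at least $c\tau s^2$. The penalty in (1) or (2) rises by at most $\rho\tau s\sum_ju_{gj}+o(\tau)$. Let $\tau\downarrow0$.

(c) A center can coincide with copies from at most one cluster. For each $k$, some cluster therefore has no copy equal to any of the other $K-1$ centers. Its groups have $u_{gk}>0$, and (a) applies.

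(d) Let $u$ be the weight within distance $s$ of $a$, so that the remaining weight is less than $u/2$. At distance $t$ from $a$, the objective in (a) exceeds its value at $a$ by at least $u(t-2s)-ut/2$. This is positive for $t>4s$. ∎

### B.3 Proof of Lemma A.3

For $d=1$ this is the classical inclusion argument. Let $f(x)=\prod_j(x-z_j)$ and $f_0(x)=\prod_j(x-y_j)$. Lagrange interpolation of $f-f_0$ gives, for $t\in[0,1]$,
$$(1-t)f_0(x)+tf(x)=f_0(x)\Big(1+t\sum_k\frac{f(y_k)}{f_0'(y_k)(x-y_k)}\Big).$$
These monic polynomials have no complex zero outside the union of the closed discs of radius $mW$ around the $y_k$. By continuity of zeros in $t$, each component of the union contains equally many $y$'s and $z$'s. Each component has diameter at most $2m^2W$.

For general $d$, choose a unit vector $v$ such that $|v'(x-x')|\ge c|x-x'|$ for all pairs among the $2m$ points. A uniformly random $v$ has this property with positive probability if $c=c(m,d)$ is small. Projection onto $v$ multiplies $W$ by at most $c^{1-m}$. Apply the scalar case to the projections, and divide the resulting bound by $c$. ∎

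### B.4 Proof of Lemma A.4

Each of the three centers receives at least one group, so they are distinct by the rule for ties. Take two of the clusters, $k$ and $j$, and let $v$ be the unit vector from $\vartheta_k$ to $\vartheta_j$.

By Proposition 1(c) and regularity, some correctly classified $g\in C_k$ has $v'(\widetilde\theta_g-a_k)\ge\sigma/2$. Thus $a_k$ lies on the $\vartheta_k$ side of the hyperplane bisecting the two centers, at distance at least $\sigma/2$. The symmetric statement holds for $a_j$. Hence $|v_1|\ge\sigma/\ell$, and the hyperplane meets the axis at a point $z$ between $a_k$ and $a_j$.

Let $o_{kj}=(\vartheta_k+\vartheta_j)/2$. This point is within $y$ of the axis, and $v'(o_{kj}-z)=0$. Its first coordinate therefore differs from that of $z$ by at most $y\ell/\sigma$. Since $\ell\ge\sigma$,
$$|o_{kj}-a_k|\le\ell+y\ell/\sigma+y\le\ell(1+2y/\sigma).$$
If $l$ is the third cluster, then $\vartheta_k=o_{kj}+o_{kl}-o_{jl}$, and the claim follows. ∎

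### B.5 Proof of Lemma A.5

For fixed $\epsilon$, the kernel $\log\max\{|x-t|,\epsilon\}$ is Lipschitz. Weak convergence therefore gives uniform convergence of the truncated potentials on bounded sets.

For any $x$, the $i$th smallest of the numbers $\max\{|b_k-x|,h\}$ is at least $ci/K$. Hence
$$\frac1K\sum_k\log^+\frac\epsilon{\max\{|b_k-x|,h\}}\le\int_0^\infty\log^+\frac\epsilon{cs}\,ds=C\epsilon.\tag{B.1}$$

(a) By (B.1) with $x=b_k$, the quantity $K^{-1}\log w_k$ is within $C\epsilon+o(1)$ of $U_{\nu,\epsilon}(b_k)$. Let $\epsilon\to0$.

(b) For fixed $\epsilon<1$, we have $|\widetilde\theta_g-\vartheta_j|\le(1+o(1))\max\{|t_g-x_j|,\epsilon\}$. A product of $K$ or $K-1$ of these distances is thus at most $\epsilon^{-1}\exp\{K(U_{\nu,\epsilon}(t_g)+o(1))\}$. Let $\epsilon\to0$.

(c) Apply (B.1) with $x=x_j$ and average over $j$. This shows that replacing $h$ by $\epsilon$ in $T_k$ causes an average absolute error of at most $C\epsilon$. The resulting quantity is $U_{\lambda,\epsilon}(b_k)+o(1)$, uniformly in $k$.

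(d) By Proposition 1(c), each of the $m+1$ intervals $b_k+\sigma[2i-\frac14,\,2i+\frac54]$, $i\in[m+1]$, contains $t_g$ for at least $cG_k$ groups in $C_k$. The open $\sigma/4$-neighborhoods of these intervals are disjoint. They lie within distance $h$ of $b_k$, since $K\sigma\to0$. One of them therefore contains no $x_j$.

Take a group with $t_g$ in the corresponding interval. Each of the $m_k$ nearby centers is at distance at least $\sigma/4$ from $\widetilde\theta_g$. Every other center is at distance at least $(1-CK\sigma)|b_k-x_j|$. Since $h\le1$ for large $n$,
$$p(\widetilde\theta_g)\ge(\sigma/4)^m(1-CK\sigma)^Ke^{KT_k}=\sigma^me^{K(T_k-o(1))}.\qquad∎$$

### B.6 Proof of Lemma A.6

Let $\mathsf T_m$ be the Chebyshev polynomials of the first kind, transplanted to $[0,L]$. The classical cosine expansion of the logarithmic kernel gives, for $t\in[0,L]$ and $m\ge1$,
$$\int\log|x-t|\,\omega(dx)=\log\frac L4,\qquad\int\log|x-t|\,\mathsf T_m(x)\,\omega(dx)=-\frac{\mathsf T_m(t)}m .$$
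By Fubini's theorem, $\int U_\lambda\,d\omega=\log(L/4)$. If $U_\lambda\le\log(L/4)$ almost everywhere, then equality holds almost everywhere. The second identity then gives $\int\mathsf T_m\,d\lambda=0=\int\mathsf T_m\,d\omega$ for all $m\ge1$. Hence $\lambda=\omega$.

The density of $\nu$ is bounded, so $\nu\ne\omega$, and thus $U_+>\log(L/4)$. Finally, $U$ is continuous and its mean under $\omega$ is $\log(L/4)$, so $U_-<\log(L/4)$. ∎
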